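# Counting the components of a non-identifiable mixture: from coincidences to saturation

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of distributions on $k$ states is itself a distribution on $k$ states, so at fixed $k$ no amount of data settles how many components it has. We ask whether the Bayesian evidence can count the components when $k$ is large, and show that it can. For $N$ observations from the $g$-component model with uniform priors, the posterior on the number of components is consistent if and only if $k\to\infty$ and $N/k^{g/(g+1)}\to\infty$. Below this threshold the Bayes factor passes through a sequence of plateaus, whose limits we identify. Above it we find the limit law of the Bayes factor, constant included, against every larger finite mixture and against the Dirichlet process, at every ratio of $N$ to $k$. The Bayes factor against one extra component grows as $(N^{g+1}/k^g)^{1/2}$ while $N\lesssim k$. It eventually saturates, at order $k$, $\sqrt{k\log k}$ or $\sqrt k$ according as $g=1$, $g=2$ or $g\ge3$. The proofs rest on an exact identity that turns the evidence into that of an identifiable model, in which the $k$ cell counts are the independent observations.

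**Keywords:** Bayes factor; mixture model; non-identifiability; Dirichlet process; birthday problem.

## 1 Introduction

Schwartz and Sen (2026) evaluate exactly the evidence $Z_g$ of a $g$-component mixture of one categorical variable, reaching a thousand states at $g=2$. They point out that all these models contain the same distributions and differ only in the priors they induce. For balanced binary data they show that $Z_1/Z_2\to1/(2\log2)$, so the comparison is never decided. Their computations on large alphabets raise a further question. Does the comparison remain undecidable as the number of states grows, and if not, how many observations decide it?

We find that $g$ components can be counted exactly when many states have been observed at least $g+1$ times. The evidence then accumulates quickly. For one population on a thousand states, our limit law puts the median Bayes factor against a second population at 20 near $N=3{,}300$.

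### 1.1 Known difficulties and earlier work

Consistency theorems for the number of components assume identifiability (Nobile, 1994; Miller, 2023). For categorical data this is usually obtained from groups of observations known to share a component (Vandermeulen and Scott, 2019). Here there is a single histogram. Schwartz and Sen (2026, §4.5) study its two-component evidence numerically as $k$ grows, on two prescribed count shapes.

The scales $k^{1-1/j}$ are familiar from the birthday problem (Diaconis and Mosteller, 1989), from moment-matching lower bounds (Valiant, 2011), and from Rényi entropy estimation (Acharya et al., 2017). The closest result concerns quantum states, where a Haar-random pure state has uniformly distributed outcome probabilities. Liu (2026, Theorem 4) proves that estimating $\operatorname{Tr}\rho^j$ in dimension $k$ to small fixed error takes $\Theta(k^{1-1/j})$ nonadaptive single-copy measurements. The upper bound there is a collision estimator credited to Li and coauthors. Our sufficiency argument uses the same collision idea.

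Those results give worst-case sample complexities up to constants. They do not determine a Bayes factor. Above the threshold, the Bayes factor is governed by alternatives whose extra weight tends to zero. To our knowledge the consistency criterion, the limit laws and the three saturation rates are new.

### 1.2 Contributions and techniques

**An exact transposition (Section 2).** Up to an explicit factor, the evidence equals that of $k$ independent sums of geometric variables (Theorem 1). The conditioning step is classical (see Zhou, 2018). The transposed model occurs in gamma–Poisson factorization (Filstroff et al., 2018) and in counting optical modes (Burenkov et al., 2017). Our observation is that the Dirichlet prior on the weights makes the two evidences proportional at every finite $k$ and $N$.

**Thresholds and consistency (Section 3).** The data reveal one more symmetric function of the weights each time $N$ passes one of $k^{1/2},k^{2/3},k^{3/4},\dots$. Theorem 2 gives the limit of the Bayes factor at and between these scales, and Corollary 1 gives the consistency criterion.

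**Limit laws with constants (Section 4).** Theorems 3 and 4 cover all sample sizes above the threshold, for randomly sampled counts. We follow the scheme of local limits and tail bounds of Ibragimov and Has'minskii (1981). Gaussian integrals over a half-line are typical of boundary parameters (Bochkina and Green, 2014). The logarithm at $g=2$ has the same origin as in Woodroofe (1972), namely a density that vanishes linearly at its endpoint.

### 1.3 Organization

Sections 2–4 contain the results and Section 5 discusses their scope. Appendices A and B prove the two estimates used in Section 4.

## 2 The evidence as a model for the cell counts

### 2.1 Models and notation

State $v$ has probability $p_v=\sum_a\sigma_a\theta^{(a)}_v$, where the $\theta^{(a)}$ are independent and uniform on the simplex. A model $\mathcal M$ is one of the following:

- the mixture of $G$ components with uniformly distributed weights, written $\mathcal M=G$, for which we set $\alpha=G$;
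- the Dirichlet process mixture with concentration $\alpha$, written $\mathcal M=\mathrm{DP}$, whose weights are Poisson–Dirichlet.

For counts $U=(u_1,\dots,u_k)$ with total $N$, the evidence and the law of the counts are

$$Z_{\mathcal M}(U)=E\prod_vp_v^{u_v},\qquad P_{\mathcal M,N}(U)=\frac{N!}{\prod_vu_v!}\,Z_{\mathcal M}(U).$$

*Data from $\mathcal M$* are obtained by drawing the parameters once from the prior and then sampling $N$ observations. The quantities $g$, $G$ and $\alpha$ stay fixed in all limits, and $\nu=N/k$.

Weights are listed in decreasing order. For a nonnegative sequence $s$, we write $|s|$ for its sum and $h_n(s)$, $e_n(s)$ for its complete and elementary symmetric functions. Each of the lists $(h_1,\dots,h_n)$ and $(e_1,\dots,e_n)$ is a polynomial function of the other.

Let $q_\lambda$ be the law of a sum of independent geometric variables on $\{0,1,\dots\}$ with means $\lambda_a$. Near $x=1$,

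$$\sum_uq_\lambda(u)x^u=\prod_a\frac1{1+\lambda_a(1-x)}=\sum_nh_n(\lambda)(x-1)^n.\tag{2.1}$$

Hence $E\binom un=h_n(\lambda)$ and, when $|\lambda|<1$,

$$q_\lambda(i)=\sum_{n\ge i}(-1)^{n-i}\binom ni h_n(\lambda).\tag{2.2}$$

Let $Q_s=q_{\nu s}^{\otimes k}$, with expectation $E_s$, and put

$$\hat h_n=\frac1{k\nu^n}\sum_v\binom{u_v}n,\qquad \delta_n=\big(k\min(1,\nu)^n\big)^{-1/2}.$$

For the average $\bar\phi$ of $k$ independent copies of $\phi$, and $p\ge2$, the inequality of Rosenthal (1970) gives

$$E|\bar\phi-E\phi|^p\le C_p\big[(E\phi^2/k)^{p/2}+k^{1-p}E|\phi|^p\big].\tag{2.3}$$

For even $p$, the power $\binom un^p$ is a linear combination of the $\binom ui$ with $n\le i\le np$. So the $p$-th moment of $\binom un/\nu^n$ is $O(\min(1,\nu)^{n-np})$. It follows that, uniformly for bounded $|s|$ and $\delta_n\le1$,

$$E_s|\hat h_n-h_n(s)|^p\le C_p\,\delta_n^p.\tag{2.4}$$

### 2.2 The transposition identity

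Let $\mu_{\mathcal M}$ be the measure induced on $r\sigma$ when $\sigma$ has the weight prior of $\mathcal M$ and $r>0$ carries the measure $r^{\alpha-1}dr$. For $\mathcal M=G$ this is $(G-1)!$ times Lebesgue measure on $\mathbb R_+^G$, before ordering. For the Dirichlet process it is a multiple of the law of the ordered atoms under the infinite-dimensional Lebesgue measure of Tsilevich et al. (2001).

**Theorem 1** (Transposition)**.** *For $k>\alpha$ and all counts $U$,*

$$P_{\mathcal M,N}(U)=c_{\mathcal M}\,\frac{N!}{\Gamma(N+\alpha)}\int\mu_{\mathcal M}(d\lambda)\prod_{v=1}^kq_\lambda(u_v),\tag{2.5}$$

*where $c_G=(k-1)^G$ and $c_{\mathrm{DP}}=\exp\{\alpha\Gamma'(k)/\Gamma(k)\}$.*

*Proof.* Give $G$ labeled components $\mathrm{Dir}(\beta,\dots,\beta)$ weights and put $\alpha=G\beta$. The corresponding measure is
$$\mu(d\lambda)=\Gamma(\alpha)\Gamma(\beta)^{-G}\prod_a\lambda_a^{\beta-1}d\lambda_a.$$

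Consider the $k\times G$ table allocating observations to states and components. Given its column sums $m$, the columns are independent and uniform over the weak compositions of $m_a$. This is the cancellation in Theorem 4 of Schwartz and Sen (2026). A table of independent geometric entries, with mean $\lambda_a$ in column $a$, has the same conditional law, and its row sums are independent with law $q_\lambda$.

It remains to compare the masses of $m$. In the mixture the mass is
$$\frac{N!\,\Gamma(\alpha)}{\Gamma(N+\alpha)}\prod_a\frac{\Gamma(m_a+\beta)}{\Gamma(\beta)\,m_a!}.$$
In the geometric table each column contributes
$$\int_0^\infty\lambda^{\beta-1}\binom{m_a+k-1}{m_a}\frac{\lambda^{m_a}\,d\lambda}{(1+\lambda)^{m_a+k}}=\frac{\Gamma(m_a+\beta)}{m_a!}\,\frac{\Gamma(k-\beta)}{\Gamma(k)}.$$
This proves (2.5), jointly with $m$, with constant $(\Gamma(k)/\Gamma(k-\beta))^G$. The finite case is $\beta=1$.

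Now take $\beta=\alpha/G$ and let $G\to\infty$. The ordered weights converge in law to the Poisson–Dirichlet weights (Kingman, 1975). The convergence holds in $\ell^1$ because the limit has sum one. Both integrands are $\ell^1$-continuous in $\sigma$, and the bound $q_\lambda(u)\le2^u/(1+|\lambda|/2)$ dominates the radial integral when $k>\alpha$. □

The transposed model is identifiable, since the poles of (2.1) determine $\lambda$.

### 2.3 Returning to a fixed sample size

Under $Q_s$ the total count is random. Two lemmas transfer results to a fixed total. Let $k,N\to\infty$. Since $c_{\mathcal M}\sim k^\alpha$, Theorem 1 gives

$$\int Q_s\,\mu_{\mathcal M}(ds)=\sum_na_nP_{\mathcal M,n},\qquad a_n=\frac{\Gamma(n+\alpha)}{c_{\mathcal M}\,n!\,\nu^\alpha}\sim\frac1N\Big(\frac nN\Big)^{\alpha-1},\tag{2.6}$$

uniformly for $n/N$ in compact subsets of $(0,\infty)$.

Let $I$ be either $[1-\eta,1]$ or $[1,1+\eta]$, and let $N'$ be independent and uniform on the integers of $NI$. Write $\bar Q_{\mathcal M}$ for the average of $Q_{r\sigma}$ over $r$ uniform on $I$ and $\sigma$ from $\mathcal M$.

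**Lemma 1** (Random sample size)**.** *The law of the counts of $N'$ observations from $\mathcal M$ is within $O(\eta)+o(1)$ of $\bar Q_{\mathcal M}$ in total variation. For finite mixtures this holds jointly with the component sizes.*

*Proof.* By (2.4) with $n=1$, the function $s\mapsto Q_s(|U|\in NI)$ tends almost everywhere to $1\{|s|\in I\}$. By (2.6) its integral converges to the integral of the limit, so Scheffé's lemma gives convergence in $L^1(\mu_{\mathcal M})$. Hence $\sum_{n\in NI}a_nP_{\mathcal M,n}$ and $\int_{|s|\in I}Q_s\,d\mu_{\mathcal M}$ differ by $o(1)$. Normalize both, and replace $r^{\alpha-1}$ by 1 at a cost $O(\eta)$. □

**Lemma 2** (Transfer)**.** *Let $X=b_kZ_{\mathcal M}/Z_g$ with constants $b_k>0$. Suppose that, for almost every $w\in\mathbb R_+^g$ with $|w|\le2$, the law of $X$ under $Q_w$ converges to a law $\mathcal L_w$ on $[0,\infty)$. Suppose also that $\mathcal L_{r\sigma}\to\mathcal L_\sigma$ as $r\to1$ for almost every $\sigma$. Then, for data from the $g$-component model, $(\sigma,X)$ converges in law, and the limit of $X$ has conditional law $\mathcal L_\sigma$.*

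*Proof.* Let $X_n$ be the value of $X$ on the first $n$ observations. It is a nonnegative martingale. The component proportions $m/|m|$ approximate $\sigma$ in the mixture, and $w/|w|$ under $Q_w$. By Lemma 1, therefore, $(\sigma,X_{N'})$ has the claimed limit for either window, as $k\to\infty$ and then $\eta\to0$.

The sequence $Ee^{-X_n}$ is nondecreasing, so $Ee^{-X_N}$ lies between the values for the two windows. For the upper window it follows that
$$E\big[e^{-X_{N'}}-e^{-X_N}+e^{-X_N}(X_{N'}-X_N)\big]=Ee^{-X_{N'}}-Ee^{-X_N}\to0.$$
The bracket is nonnegative. It is bounded away from zero when $X_{N'}$ is bounded and $|X_{N'}-X_N|$ is bounded below. Since $X_{N'}$ is tight, $X_{N'}-X_N\to0$ in probability in the same double limit. □

## 3 Coincidence thresholds and consistency

### 3.1 The limit at and between thresholds

In a sparse sample, the number of states observed exactly $j$ times has order $k\nu^j$. When this number is large it reveals $h_j(\sigma)$. The next theorem shows that, in the limit, the data carry no information beyond these values and one Poisson count.

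**Theorem 2** (Plateaus and transitions)**.** *Fix $j\ge1$, and suppose $k\nu^j\to\infty$ and $k\nu^{j+1}\to\tau\in[0,\infty)$. Let $L_{\mathcal M}$ be the law of $(h_1(\sigma),\dots,h_j(\sigma),f)$, where $\sigma$ is drawn from $\mathcal M$ and, given $\sigma$, the variable $f$ is Poisson with mean $\tau h_{j+1}(\sigma)$. For data from any model $\mathcal M'$,*

$$\frac{Z_{\mathcal M}}{Z_{\mathcal M'}}\ \Longrightarrow\ \frac{dL_{\mathcal M}}{dL_{\mathcal M'}}.\tag{3.1}$$

*The right side is the density of the absolutely continuous part, evaluated at a draw from $L_{\mathcal M'}$.*

*Proof.* For $x>0$ put
$$A_x(P',P)=\int\min(dP',x\,dP)=E_{P'}\min\Big(1,x\frac{dP}{dP'}\Big).$$
Convergence of every $A_x$ implies convergence of the Laplace transform of the likelihood ratio, because $1-e^{-y}=\int_0^\infty\min(a,y)e^{-a}da$.

The functional $A_x$ is Lipschitz in total variation and cannot decrease under a common Markov kernel. It is also upper semicontinuous under weak convergence, being the infimum of $P'\phi+xP(1-\phi)$ over continuous $0\le\phi\le1$.

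Let $\bar L_{\mathcal M}$ be defined like $L_{\mathcal M}$, with $s=r\sigma$ in place of $\sigma$ and $r$ uniform on $I$. Under $Q_s$ we have $\hat h_n\to h_n(s)$ for $n\le j$. The number of states with count $j+1$ is binomial, and it converges to a Poisson variable of mean $\tau h_{j+1}(s)$. Thus
$$\limsup A_x(\bar Q_{\mathcal M'},\bar Q_{\mathcal M})\le A_x(\bar L_{\mathcal M'},\bar L_{\mathcal M}).$$

For the reverse inequality, truncate (2.2) for $q_{\nu s}$ at $n=j$. For large $k$ this gives a probability law $q^\circ$ on $\{0,\dots,j\}$ that depends only on $h_1(s),\dots,h_j(s)$. Let $q'$ put mass $q_{\nu s}(j+1)$ at $j+1$ and distribute the rest according to $q^\circ$.

For $i\le j$ we have $|q'(i)-q_{\nu s}(i)|=O(\nu^{j+1})$ and $q_{\nu s}(i)\ge c\nu^j$. The mass of $q_{\nu s}$ above $j+1$ is $O(\nu^{j+2})$. The squared Hellinger distance is therefore $O(\nu^{j+2})=o(1/k)$, and $q'^{\otimes k}-Q_s\to0$ in total variation.

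Consequently $Q_s$ can be simulated from $(h_1(s),\dots,h_j(s),f)$ with vanishing error: assign count $j+1$ to $f$ random states and draw the other counts from $q^\circ$. This kernel does not depend on the model, which proves the reverse inequality.

Finally, $A_x(\bar L_{\mathcal M'},\bar L_{\mathcal M})=A_x(L_{\mathcal M'},L_{\mathcal M})+O(\eta)$, since $r=h_1(s)$ is observed and changes the Poisson mean by $O(\eta)$. By Lemma 1, the average of $A_x(P_{\mathcal M',n},P_{\mathcal M,n})$ over either window has this value up to $O(\eta)+o(1)$. That sequence is nonincreasing in $n$, so its value at $N$ lies between the two averages. Let $\eta\to0$. □

For example, if $N^2/k\to\tau$ and the data have one component, then
$$\frac{Z_2}{Z_1}\Longrightarrow\int_0^1e^{\tau x(1-x)}\big(1-x(1-x)\big)^f\,dx,\qquad f\sim\mathrm{Poisson}(\tau).$$

If the data have two components, then throughout the plateau $k^{1/2}\ll N\ll k^{2/3}$,
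$$\frac{Z_3}{Z_2}\Longrightarrow\frac{2x}{\sqrt3}\big(\pi-3\arctan(\sqrt3\,x)\big),\qquad x\sim\mathrm{Uniform}(0,1).$$
This is the ratio of the two prior densities of $\sum_a\sigma_a^2$ at $(1+x^2)/2$. For two components that density is $1/x$. For three it is $1/\sqrt3$ times the angle of the corresponding circle that lies inside the simplex.

### 3.2 Consistency for the number of components

**Corollary 1** (Sharp criterion)**.** *Give every positive number of components positive prior mass, and draw data from the $g$-component model along any sequence of pairs $(k,N)$. The posterior probability of $g$ tends to one in probability if and only if*

$$\boxed{\,k\to\infty\qquad\text{and}\qquad N^{g+1}/k^g\to\infty.\,}\tag{3.2}$$

*Proof.* Every ratio $Z_G/Z_g$ has mean one, so large values of $G$ contribute uniformly little. Consistency is therefore equivalent to $A_1(P_{g,N},P_{G,N})\to0$ for each $G\ne g$. Recall that $A_1$ is nonincreasing in $N$.

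Assume (3.2). After decreasing $N$ if necessary, Theorem 2 applies with $j=g+1$ and $\tau=0$. The limit observation determines $e_g$ and $e_{g+1}$. There are exactly $g$ nonzero weights if and only if $e_g>0=e_{g+1}$. So $L_g$ and $L_G$ are mutually singular, and $A_1\to0$.

Suppose instead that $k\to\infty$ with $N^{g+1}/k^g$ bounded along a subsequence. After increasing $N$, Theorem 2 applies with $j=g$ and $\tau>0$. At fixed $s_{g+1}$, the Jacobian of $(s_1,\dots,s_g)\mapsto(h_1,\dots,h_g)$ is a Vandermonde determinant, up to sign. Near the image of $g$ distinct positive weights, the laws of $(h_2,\dots,h_g)$ under $g$ and $g+1$ components thus both dominate a positive multiple of Lebesgue measure. The Poisson laws have full support, so $A_1(L_g,L_{g+1})>0$.

Last, suppose $k$ is constant along a subsequence. Condition on all parameters except $\theta^{(1)}$, with $\sigma_1>1-1/(2k)$. The cell probabilities are then uniform on a simplex containing $\{\min_vp_v\ge1/(2k)\}$. The induced priors for $g$ and $g+1$ therefore overlap, which bounds $A_1$ below uniformly in $N$. □

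## 4 Limit laws with exact constants

### 4.1 The Bayes factor above the threshold

From now on (3.2) holds and the data come from the $g$-component model. The competitor $\mathcal M$ has $G>g$ components or is the Dirichlet process. Define

$$\kappa=G-g,\quad C_G=\frac{G!\,(G-1)!}{(G-g)!\,g!\,(g-1)!};\qquad\quad\kappa=\alpha,\quad C_{\mathrm{DP}}(\sigma)=\frac{\alpha^g\,\Gamma(\alpha)}{g!\,(g-1)!\,\sigma_1\cdots\sigma_g}$$

in the two cases. Let $\rho$ be the law of $\kappa$ uniformly distributed weights in the first case, and the Poisson–Dirichlet law with parameter $\alpha$ in the second. Put
$$\Psi_\kappa(x)=\frac1{\Gamma(\kappa)}\int_0^\infty t^{\kappa-1}e^{xt-t^2/2}\,dt.$$

In the family $s\mapsto q_{\nu_0s}$ at $s=\sigma$, let $\ell_1,\dots,\ell_g$ be the scores of the existing weights, and let $\ell_0$ be the score of an additional weight at zero. Write $\iota(\sigma,\nu_0)$ for the squared $L^2$ distance from $\ell_0$ to the span of $\ell_1,\dots,\ell_g$. For $\nu_0=\infty$ use the density of $\sum_as_aE_a$, where the $E_a$ are independent standard exponentials.

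**Theorem 3** (Gaussian regimes)**.** *Define $\mathcal I(\sigma)$ as follows.*

| regime | conditions | $\mathcal I(\sigma)$ |
|---|---|---|
| (a) | $\nu\to0$ | $k\nu^{g+1}(\sigma_1\cdots\sigma_g)^2/h_{g+1}(\sigma)$ |
| (b) | $\nu\to\nu_0\in(0,\infty]$, with $g\ge3$ if $\nu_0=\infty$ | $k\,\iota(\sigma,\nu_0)$ |
| (c) | $g=2$, $\nu\to\infty$ | $k\log\min(\nu,\sqrt k)/(\sigma_1\sigma_2)$ |
| (d) | $g=1$, $\nu\to\infty$, $N/k^2\to0$ | $N/\sigma_1$ |

*In regime (b), $0<\iota<\infty$ almost surely. In all four regimes, jointly with $\sigma$,*

$$\boxed{\ \mathcal I(\sigma)^{\kappa/2}\,\frac{Z_{\mathcal M}}{Z_g}\ \Longrightarrow\ C_{\mathcal M}(\sigma)\,\Psi_\kappa(\xi),\ }\tag{4.1}$$

*where $\xi$ is standard normal and independent of $\sigma$.*

Up to subsequences, one case remains. Regime (e) is $g=1$ with $N/k^2\to\gamma\in(0,\infty]$. Let $F_\lambda$ be the distribution function of $u/\gamma$ for $u\sim q_{\gamma\lambda}$. When $\gamma=\infty$, let it be that of $\sum_a\lambda_aE_a$.

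**Theorem 4** (Saturation at one component)**.** *In regime (e), let $x_1<x_2<\cdots$ be a unit-rate Poisson process on $(0,\infty)$. Then*

$$k^\kappa\frac{Z_{\mathcal M}}{Z_1}\ \Longrightarrow\ \frac{C_{\mathcal M}(1)}{\Gamma(\kappa)}\int\rho(d\omega)\int_0^\infty t^{\kappa-1}e^t\prod_iF_{t\omega}(x_i)\,dt.\tag{4.2}$$

*The limit is almost surely positive and finite.*

However fast $N$ grows, $Z_g/Z_{g+1}$ thus levels off at order $k$ for $g=1$, at order $\sqrt{k\log k}$ for $g=2$, and at order $\sqrt k$ for $g\ge3$.

For one component the scores are $\ell_0=1-(1+\nu)1\{u=0\}$ and $\ell_1=(u-\nu)/(1+\nu)$. Their variances are $\nu$ and $\nu/(1+\nu)$, and their covariance is $\nu/(1+\nu)$. Hence $\iota=\nu^2/(1+\nu)$, and regimes (a), (b) and (d) combine into one formula.

**Corollary 2.** *For one-component data with $\sqrt k\ll N\ll k^2$,*
$$\frac{2\sqrt{N+k}}N\,\frac{Z_1}{Z_2}\Longrightarrow\frac{\varphi(\xi)}{\Phi(\xi)},$$
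*where $\varphi$ and $\Phi$ are the standard normal density and distribution function.*

The median Bayes factor is therefore asymptotic to $N/\sqrt{2\pi(N+k)}$. This gives the sample size quoted in the introduction.

### 4.2 Local coordinates

We work under $Q_w$, where $w_1>\dots>w_g>0$ and $|w|\le2$. Constants may depend on $w$, locally uniformly.

Write a parameter as $s=(s',\epsilon\omega)$. Here $s'$ holds the $g$ largest entries, $\epsilon$ is the sum of the rest, and $|\omega|=1$. Put $\Delta_n=h_n(s)-h_n(w)$ and

$$t_0=\epsilon/\delta,\qquad t_n=\Delta_n/\delta_n\quad(1\le n\le g).$$

The scale $\delta$ is

$$\delta=\begin{cases}\delta_{g+1}&\text{in (a), (b)},\\ \big(k\log\min(\nu,\sqrt k)\big)^{-1/2}&\text{in (c)},\\ N^{-1/2}&\text{in (d)},\\ k^{-1}&\text{in (e)}.\end{cases}$$

In every regime $\delta_{g+1}\to0$ and $c\,\delta_{g+1}^2\le\delta\le C\delta_{g+1}$.

**Lemma 3** (Separation)**.** *For bounded $|s|$,*
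$$|s'-w|\le C\big(\epsilon+\max_{n\le g}|\Delta_n|\big),\qquad\epsilon\le C\max_{n\le g+1}|\Delta_n|.$$

*Proof.* We have $|e_n(s)-e_n(w)|\le C\max_{i\le n}|\Delta_i|$ and $|e_n(s')-e_n(s)|\le C\epsilon$. Simple roots are locally Lipschitz in the coefficients of a polynomial, which gives the first bound.

Deleting at most $g$ entries of $s$ leaves mass at least $\epsilon$, so $(g+1)!\,e_{g+1}(s)\ge\epsilon^{g+1}$. Also $e_{g+1}(w)=0$. If the $\Delta_n$ are small, then $\epsilon$ is small and $s'$ is near $w$. In that case $e_{g+1}(s)\ge s_1\cdots s_g\,\epsilon\ge c\epsilon$, which gives the second bound. If they are not small, the bound is trivial. □

Let $\Lambda(t,\omega)=dQ_s/dQ_w$. The next two lemmas are proved in Appendices A and B.

**Lemma 4** (Local limit)**.** *In regimes (a)–(d), the finite-dimensional distributions of $\Lambda$ converge to those of*
$$\exp\big(t\cdot Y-\tfrac12t^{\mathsf T}Jt\big),\qquad Y\sim N(0,J).$$
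*The matrix $J$ is positive definite and continuous in $w$, and $J_*:=1/(J^{-1})_{00}=\lim\delta^2\mathcal I(w)$. In regime (e) the limit is*
$$\exp\big(t_1Y_1-\tfrac12w_1^{-2}t_1^2\big)\;e^{t_0/w_1}\prod_iF_{t_0\omega}(w_1x_i),$$
*where $Y_1\sim N(0,w_1^{-2})$ is independent of the Poisson process.*

**Lemma 5** (Localization)**.** *Let $K=e^9$. For every $\eta>0$ there are events $\mathcal E_k$ with $Q_w(\mathcal E_k)\ge1-\eta$ such that, for every $p$ and all large $k$,*
$$Q_s(\mathcal E_k)\le C_p(1+|t|)^{-p}\quad(|s|\le K),\qquad\int_{|s|>K}Q_s(\mathcal E_k)\,\mu_{\mathcal M}(ds)\le Ce^{-c\min(k,N)}.$$
*The last bound also holds for $\mu_g$.*

### 4.3 Proof of Theorems 3 and 4

It suffices to prove convergence along a further subsequence of any given subsequence. Put $H_{\mathcal M}=\int\Lambda\,d\mu_{\mathcal M}$. By (2.6), under $Q_w$,
$$Z_{\mathcal M}/Z_g=\big(|w|^{g-\alpha}+o_P(1)\big)\,H_{\mathcal M}/H_g.\tag{4.3}$$

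*The measure near $w$.* On a small neighborhood $V=\{\epsilon+|s'-w|<c_0\}$,

$$\mu_{\mathcal M}(ds)=C_{\mathcal M}(s')\,\mu_g(ds')\,\frac{\epsilon^{\kappa-1}}{\Gamma(\kappa)}\,d\epsilon\,\rho(d\omega),\qquad\mu_g(ds')=g!\,(g-1)!\,ds'.\tag{4.4}$$

For finite $G$ this follows by choosing the labels of the $g$ largest entries. For the Dirichlet process, $e^{-|s|}\mu_{\mathrm{DP}}/\Gamma(\alpha)$ is the law of a Poisson process with intensity $\alpha x^{-1}e^{-x}dx$. The sum of its points is Gamma$(\alpha)$ and is independent of the normalized points (Kingman, 1975). Marking $g$ points by the Mecke formula gives (4.4).

On $V$ the map $s'\mapsto(h_1(s),\dots,h_g(s))$ is injective, with Vandermonde Jacobian. Put $v_k=\delta^\kappa\prod_{n\le g}\delta_n$. Then $\mu_{\mathcal M}/v_k$ has a bounded density on $V$ with respect to $t_0^{\kappa-1}dt\,\rho(d\omega)$. This density tends to a constant uniformly for bounded $t$.

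*The tails.* For any parameter set $B$,
$$E_w\Big[1_{\mathcal E_k}\int_B\Lambda\,d\mu_{\mathcal M}\Big]=\int_BQ_s(\mathcal E_k)\,d\mu_{\mathcal M}.$$
By Lemma 5, the region $V\cap\{|t|>R\}$ contributes at most $Cv_k/R$. The region $|s|>K$ contributes $o(v_k)$, since $v_k$ is at least a fixed negative power of $\min(k,N)$.

On the remaining region, Lemma 3 gives $|t|\ge c/\delta_{g+1}$. Taking $p$ large bounds its contribution by $Cv_k\,\delta\,b_k(w)$, where
$$b_k(w)=\frac1{\prod_{n\le g}\delta_n}\int_{|s|\le K}\big(1+|(t_1,\dots,t_g)|\big)^{-g-1}\mu_{\mathcal M}(ds).$$
By Fubini's theorem, the integral of $b_k$ with respect to $dh_1(w)\cdots dh_g(w)$ is bounded in $k$. Along a subsequence, therefore, $\delta\,b_k(w)\to0$ for almost every $w$. The same estimates apply to $H_g$, with $t_0=0$ and $\kappa=0$.

*The central part.* Both $\Lambda$ and its limit have mean one. In regime (e) this follows from the Poisson formula $E\prod_iF_{t_0\omega}(w_1x_i)=e^{-t_0/w_1}$. Their integrals over $|t|\le R$ then converge jointly in law, by the following standard argument.

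Convergence of the means and dominated convergence allow $\Lambda$ to be truncated at a large level $a$ with small $L^1$ error. The integral of the truncated process is within $O(a/\sqrt n)$ in $L^1$ of a multiple of its average at $n$ independent random points. Lemma 4 applies to that average.

Now let $R\to\infty$. The tail bounds show that the limiting integrals are finite and that the full integrals converge to them. The limit laws are continuous in $w$, because the truncated ones are, by the same argument, and the bound $C/R$ is locally uniform.

*The ratio.* In regimes (a)–(d), integrate out $t_1,\dots,t_g$ and divide by the same integral at $t_0=0$. This leaves $\exp(t_0\sqrt{J_*}\,\xi-J_*t_0^2/2)$ with $\xi$ standard normal. Hence
$$\delta^{-\kappa}H_{\mathcal M}/H_g\Longrightarrow C_{\mathcal M}(w)\,J_*^{-\kappa/2}\,\Psi_\kappa(\xi).$$

In regime (e) the Gaussian factor cancels, and at $w_1=1$ the ratio is the right side of (4.2). The product there is positive because its factors are positive and $\sum_i(1-F_{t\omega}(x_i))$ has finite mean. Equation (4.3) and Lemma 2 complete both proofs. □

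## 5 Discussion

### 5.1 What the evidence counts

These results are compatible with non-identifiability. The induced priors have the same support at every $k$, but they become mutually singular as $k\to\infty$. All the information about $g$ therefore comes from the assumption that the components were drawn from their prior.

That assumption cannot be dropped. A single population drawn from $\mathrm{Dir}(2,\dots,2)$ has exactly the law of a mixture of two uniform components with a $\mathrm{Beta}(k,k)$ weight. To see this, split each Gamma$(2)$ coordinate into two exponentials. On a large alphabet, a decisive Bayes factor between numbers of components is only as reliable as the component prior.

### 5.2 Open problems

We have kept $g$ fixed, and we do not know how fast it may grow with $k$ before consistency fails. Our limits hold jointly with weights drawn from their prior, and they do not describe data generated at tied weights. We also give no rates of convergence, so the accuracy of Corollary 2 at a given $k$ remains to be measured against exact values.

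## A The local limit

This appendix proves Lemma 4. Put $q=q_{\nu w}$ and fix $(t,\omega)$, so that $\|s-w\|_1=O(\delta_{g+1})$. In regimes (a)–(d) it suffices to show

$$q_{\nu s}/q-1=t\cdot\psi+o(k^{-1/2})\quad\text{in }L^2(q),\tag{A.1}$$

where $k\operatorname{Cov}\psi\to J$ and $kE[|\psi|^2;|\psi|>a]\to0$ for every $a>0$. Indeed, the left side has mean zero, so $\psi$ may be centered. Lindeberg's theorem and the expansion of $\log(1+x)$ then give the Gaussian limit.

### A.1 Sparse samples

In regime (a) we have $|\Delta_n|\le C^n\delta$ for all $n$, and $\Delta_n=t_n\delta_n$ for $n\le g$. For $0\le i\le g+1$, equation (2.2) gives
$$q(i)\sim\nu^ih_i(w),\qquad q_{\nu s}(i)-q(i)=\nu^i\Delta_i+O(\nu^{(i+1)/2}k^{-1/2}).$$

For $i\ge g+2$ the difference is at most $(C\nu)^i\delta$, while $q(i)\ge(c\nu)^i$. These terms contribute $O(\nu^{g+2}\delta^2)=o(1/k)$ to the squared norm. Thus
$$q_{\nu s}/q-1=\sum_{i=1}^{g+1}\frac{\Delta_i}{h_i(w)}1\{u=i\}+o(k^{-1/2}).$$

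Now $h_{g+1}-(-1)^ge_{g+1}$ is a polynomial in $h_1,\dots,h_g$, and $\delta_g=o(\delta)$. So
$$\Delta_{g+1}=(-1)^gw_1\cdots w_g\,\epsilon+o(\delta).$$
This proves (A.1) with $\sup|\psi|\to0$. The matrix $J$ is diagonal, with $J_{nn}=1/h_n(w)$ for $1\le n\le g$ and $J_{00}=(w_1\cdots w_g)^2/h_{g+1}(w)$.

### A.2 Proportional and dense samples

Assume $\nu\ge c$. For sequences on $\{0,1,\dots\}$, extended by zero, define
$$\|f\|^2=\sum_u\frac{f(u)^2}{q(u)},\qquad Sf(u)=f(u-1),\qquad D=\nu(1-S),\qquad R_x=(1+xD)^{-1}.$$
The operator $R_x$ is convolution with a geometric law of mean $\nu x$. With the convention $w_0=0$, the scores are $\ell_a=-DR_{w_a}q/q$ for $0\le a\le g$.

*Pointwise bounds.* Put $y=(u+1)/\nu$ and $z_a=\nu w_a/(1+\nu w_a)$. Let $q^{(j)}$ be the law built from the first $j$ weights, so that $q^{(0)}$ is the point mass at zero. For $j\ge1$,
$$q^{(j)}(u)=\prod_{a\le j}(1-z_a)\;z_1^u\sum_{n_2+\dots+n_j\le u}\ \prod_{a=2}^j(z_a/z_1)^{n_a}.$$

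The sum lies between the products of the geometric series truncated at $u/j$ and at $u$. Since $1-z_a/z_1\asymp1/\nu$, each of these series has order $\min(u+1,\nu)$. Hence
$$q^{(j)}(u)\asymp\nu^{-1}z_1^u\min(1,y)^{j-1},\qquad z_1^u\le Ce^{-cy}.\tag{A.2}$$

We also have $Dq^{(j)}=(q^{(j-1)}-q^{(j)})/w_j$. For $a\ge1$, the score $\ell_a$ is the conditional mean given $u$ of $(n_a-\nu w_a)/(w_a(1+\nu w_a))$, where $n_a\le u$ is the $a$-th geometric summand. These facts give
$$|D^iq|\le C(1+1/y)^iq\quad(i\le g),\qquad|\ell_a|\le C(1+y)\quad(a\ge1).\tag{A.3}$$

*The information matrix.* Let $\tilde\ell_0=\ell_0\,1\{y>\delta\}$.

In regime (b), the Gram matrix of $\tilde\ell_0,\ell_1,\dots,\ell_g$ converges by (A.2), (A.3) and dominated convergence, and its limit is continuous in $w$. When $\nu_0=\infty$, the rescaled geometric convolutions are Riemann sums for exponential convolutions, and $g\ge3$ makes $y^{-2}y^{g-1}$ bounded near zero. The limiting scores are linearly independent, because the transforms
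$$\sum_u\ell_a(u)q(u)(1-\zeta/\nu)^u=-\frac{\zeta}{1+w_a\zeta}\prod_{b=1}^g\frac1{1+w_b\zeta}$$
are linearly independent and do not depend on $\nu$. Thus $0<\iota<\infty$.

In regime (c) we have $q\sim y/(\nu w_1w_2)$ and $\ell_0\sim-1/y$ as $y\to0$. Therefore
$$E\tilde\ell_0^{\,2}\sim\frac1{w_1w_2}\sum_{\nu\delta<u+1\le\nu}\frac1{u+1}\sim\frac{\log\min(\nu,\sqrt k)}{w_1w_2}.$$

In regime (d), $\tilde\ell_0=\ell_0=(1-(1+\nu w_1)1\{u=0\})/w_1$, which has variance $\nu/w_1$.

In both (c) and (d), $E|\tilde\ell_0|$ and $E|\tilde\ell_0\ell_a|$ are bounded for $a\ge1$, so the normalized cross terms vanish. The block of the other scores has a positive definite limit, as in (b).

*The Lindeberg condition.* For $a\ge1$ the scores $\ell_a$ have bounded fourth moments. The variable $\delta\tilde\ell_0$ is bounded, and it tends to zero uniformly if $\nu\delta\to0$. Otherwise $g\ge2$ and $\nu\to\infty$. Then $|\delta\tilde\ell_0|$ exceeds a fixed level only when $y=O(\delta)$, an event of probability $O(\delta^g)=o(1/k)$.

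*The remainder for the existing weights.* Since $q(u)\ge z_1q(u-1)$, we have $\|S\|\le z_1^{-1/2}\le1+1/(2\nu w_1)$. The Neumann series gives
$$\|R_x\|\le\big(1-x/(2w_1)\big)^{-1}\qquad(0\le x<2w_1),$$
uniformly in $\nu$. Hence $DR_x=(1-R_x)/x$ is uniformly bounded and Lipschitz in $x$ near each $w_a$.

Put $\mathcal R=\prod_bR_{\epsilon\omega_b}$. Then
$$q_{\nu s}=\prod_{a\le g}\big[1-(s_a-w_a)DR_{s_a}\big]\mathcal Rq=\Big[1-\sum_{a\le g}(s_a-w_a)DR_{w_a}+O(1/k)\Big]\mathcal Rq.\tag{A.4}$$

*The remainder for the extra weights.* Telescoping $\mathcal R$ once and twice, using $R_x-1=-xR_xD$, gives
$$\|\mathcal R\|\le2,\qquad\|(\mathcal R-1)f\|\le2\epsilon\|Df\|,\qquad\|(\mathcal R-1+\epsilon D)f\|\le2\epsilon^2\|D^2f\|.$$
We claim that
$$\|\mathcal Rq-q-\epsilon\tilde\ell_0q\|=o(k^{-1/2}).\tag{A.5}$$

If $\nu\delta\to0$, then eventually $\tilde\ell_0=\ell_0$. Since $\|D\|\le C\nu$, the left side is at most $C(\nu\delta)\,\delta\|Dq\|$. The variance computations give $\delta\|Dq\|=O(k^{-1/2})$, which proves (A.5).

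Passing to subsequences, it remains to treat $\nu\delta\ge c$, where $g\ge2$. Let $\chi$ be smooth, equal to zero on $(-\infty,1]$ and to one on $[2,\infty)$. Put $f=\chi(y/\delta)q$. The discrete Leibniz rule and (A.3) give
$$|D^if|\le C(1+1/y)^i\,q\,1\{y>\delta\}\qquad(i=1,2).$$
Also $Df+\tilde\ell_0q$ is supported on $\delta<y\le C\delta$.

With $\bar g=\min(g,3)$, summation using (A.2) now gives
$$\|q-f\|+\delta^2\|D^2f\|+\delta\|Df+\tilde\ell_0q\|\le C\delta^{\bar g/2}=o(k^{-1/2}).$$
These three norms control the three terms in
$$\mathcal Rq-q-\epsilon\tilde\ell_0q=(\mathcal R-1)(q-f)+(\mathcal R-1+\epsilon D)f-\epsilon(Df+\tilde\ell_0q),$$
which proves (A.5).

Combining (A.4) and (A.5),
$$q_{\nu s}/q-1=\sum_{a\le g}(s_a-w_a)\ell_a+\epsilon\tilde\ell_0+o(k^{-1/2}).$$
Up to $O(1/k)$, the vector $s'-w$ is linear in $(\Delta_1,\dots,\Delta_g,\epsilon)$, and invertibly so in the $\Delta_n$. This change of coordinates preserves the span of $\ell_1,\dots,\ell_g$ and the distance of the extra score from that span. Thus (A.1) holds with the stated $J_*$.

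### A.3 Saturation at one component

In regime (e), direct convolution with the geometric law $q_{\nu s_1}$ gives
$$\frac{q_{\nu s}(u)}{q_{\nu s_1}(u)}=\prod_b(1-\epsilon\omega_b/s_1)^{-1}\;P(W\le u).$$
Here $W$ is a sum of independent geometric variables with means
$$\frac{\epsilon\omega_b(1+\nu s_1)}{s_1-\epsilon\omega_b}\sim\nu\epsilon\omega_b,$$
uniformly in $b$. The $k$-th power of the prefactor tends to $e^{t_0/w_1}$. The variable $kW/\nu$ converges in law to $F_{t_0\omega}$ and has bounded second moment.

Represent the counts as $u_v=\lfloor E_v/\log(1/z_1)\rfloor$ with independent standard exponentials $E_v$. Then
$$P(W\le u_v)=P\big(kW\log(1/z_1)\le kE_v\big),$$
and the points $kE_v$ converge to the Poisson process $(x_i)$. The product over $kE_v\le a$ therefore converges to $\prod_{x_i\le a}F_{t_0\omega}(w_1x_i)$. By the second-moment bound, the product of the other factors differs from one by $O(1/a)$ in expectation.

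The remaining factor $dQ_{s_1}/dQ_{w_1}$ has the stated Gaussian limit, by (A.4) with $\mathcal R=1$. Given the points $kE_v\le a$, the other $E_v$ are independent exponentials shifted by $a/k$. This shift does not affect the normalized score sum in the limit, which proves independence. □

## B Localization

This appendix proves Lemma 5. For a large constant $M$, include in $\mathcal E_k$ the conditions
$$|\hat h_n-h_n(w)|\le M\delta_n\qquad(n\le g+1).$$
By (2.4) they fail with $Q_w$-probability $O(M^{-2})$. With $T=\max_{n\le g+1}|\Delta_n|/\delta_n$, the same bound gives
$$Q_s(\mathcal E_k)\le C_p(1+T)^{-p}\qquad(|s|\le K).\tag{B.1}$$

On $\mathcal E_k$ we have $|U|\le4N$ for large $k$. Apply Markov's inequality to $x^{|U|}$ with $x=(1+\nu)/(2+\nu)$, and then Bernoulli's inequality. This gives
$$Q_s(\mathcal E_k)\le x^{-4N}\Big(1+\frac{\nu|s|}{2+\nu}\Big)^{-k}\le\Big(\frac{e^8}{1+|s|}\Big)^{N/(2+\nu)}.$$
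Integration against $r^{\alpha-1}dr$ proves the claim for $|s|>K$.

In regimes (a) and (b), Lemma 3 gives $|t|\le CT$, and the proof is complete.

In the other regimes we still need the bound $C_pt_0^{-p}$ for large $t_0$. By (B.1) we may assume $T\le t_0^{1/4}$. Since $t_0\le Ck$, Lemma 3 then gives
$$\epsilon+|s'-w|\le Ck^{-1/2}t_0^{1/4}\le Ck^{-1/4}.\tag{B.2}$$

For $1\le\zeta\le\nu$ put $\phi_\zeta(u)=(1-\zeta/\nu)^u$. It takes values in $[0,1]$ and has mean $\prod_a(1+s_a\zeta)^{-1}$. Therefore
$$E_s\phi_\zeta\phi_{\zeta'}\le C\max(\zeta,\zeta')^{-g},\qquad E_w\phi_\zeta-E_s\phi_\zeta\ge\zeta^{-g}\big(c\,\epsilon\zeta-C|s'-w|\big),\tag{B.3}$$
where the second bound holds whenever $\epsilon\zeta$ is bounded.

We also use a consequence of (2.3). If $E_s\phi^2\le Ckd^2$ and $\sup|\phi|\le kd$, then
$$E_s|\bar\phi-E_s\phi|^p\le C_pd^p.\tag{B.4}$$

*Regime (c).* Put
$$B=\min(\nu,\sqrt k),\qquad\phi=\int_1^{\sqrt B}\phi_\zeta\,d\zeta,\qquad d=\sqrt{(\log B)/k}.$$
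By (B.3) the hypotheses of (B.4) hold. Add to $\mathcal E_k$ the condition $|\bar\phi-E_w\phi|\le Md$, which fails with $Q_w$-probability $O(M^{-2})$. Equations (B.2) and (B.3) give
$$E_w\phi-E_s\phi\ge(ct_0-Ct_0^{1/4})\,d.$$
Markov's inequality and (B.4) now give the required bound.

*Regimes (d) and (e).* Put $B=\min(\nu,k)$, so that $\delta\asymp(kB)^{-1/2}$. For each $i\ge0$ with $\zeta_i=2^{-i}B\ge1$, put $d_i=(k\zeta_i)^{-1/2}$ and add the condition
$$|\bar\phi_{\zeta_i}-E_w\phi_{\zeta_i}|\le M(1+i)\,d_i.$$
The bound (B.4) applies to each of these statistics, so the total failure probability under $Q_w$ is $O(M^{-2})$.

Given $s$, choose the least $i$ with $\epsilon\zeta_i\le1$. It exists by (B.2), and $2^i\le\max(1,2\epsilon B)\le Ct_0$. Then
$$\frac{E_w\phi_{\zeta_i}-E_s\phi_{\zeta_i}}{d_i}\ge c\,t_02^{-i/2}-Ct_0^{1/4}\ge c'\,t_0^{1/2}$$
for large $t_0$. This dominates $M(1+i)=O(\log t_0)$. Applying (B.4) with exponent $2p$ completes the proof. □
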